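# SHARP STEP COUNTS FOR RELAXED INEXACT NEWTON METHODS WITHOUT TRIAL STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lužanin globalized the inexact Newton method by relaxation parameters that need no backtracking. We determine how fast deterministic methods without trial steps can be under the same assumptions. Let $h$ be the product of the affinely invariant Lipschitz constant and a level-set bound for the initial Newton correction. Let $\kappa$ bound the condition number on the level set, and let $\eta$ be the forcing term. Assume that there are at least three unknowns, that $\kappa$ is large, and that $h\ge\kappa^{5/2}$. If the linear residuals are arbitrary and $\eta\le 1/2$, the optimal worst-case number of steps for halving the nonlinear residual has order $h\kappa^{3/2}(1+\eta\sqrt\kappa)$. If the method chooses them and $\eta$ is below an absolute constant, the order is $h\kappa^{3/2}/(1+\eta\sqrt\kappa)$. For $\eta=0$, Lužanin's parameter attains the optimal order, while the classical locally optimal damping factor needs order $h\kappa^2$ steps. With two unknowns and $\eta=0$, order $h\kappa^{4/3}$ steps suffice.

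*AMS Mathematics Subject Classification (2020):* 65H10, 65Y20

*Key words and phrases:* Nonlinear system; Inexact Newton methods; Forcing term; Lower complexity bound

## 1. Introduction

Let $D\subset R^n$ be open, and let $F:D\to R^n$ have a continuous Jacobian $J$. We seek a solution of

$$F(x)=0. \tag{1.1}$$

The inexact Newton methods of Dembo, Eisenstat and Steihaug [4] solve each Newton equation only up to a relative residual, called the *forcing term*. With a fixed nonsingular preconditioner $A$ and with relaxation, they take the following form.

**Algorithm 1:** Start from $x^0\in D$. For $k=0,1,\dots$, while $F(x^k)\neq0$:

Step 1: Obtain an increment $s^k$ with

$$\|A(J(x^k)s^k+F(x^k))\|\le\eta_k\|AF(x^k)\|. \tag{1.2}$$

Step 2: Select $t_k>0$ and put $x^{k+1}=x^k+t_ks^k$.

Usually $t_k$ is found by backtracking, as in Eisenstat and Walker [6]. Lužanin [8], building on Bus [2], computes it directly from an affinely invariant Lipschitz constant $q$ and the quantities

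$$\beta(x)=\sup_{y\in L(x)}\|J(y)^{-1}F(x)\|,\qquad \kappa(x)=\|AJ(x)\|\,\|(AJ(x))^{-1}\|.$$

Here the *level set* $L(x)$ is the path component of $x$ in $\{y\in D:\|AF(y)\|\le\|AF(x)\|\}$. Global convergence is obtained in [8] when $\eta_k\kappa(x^k)$ stays uniformly below one.

Let $\beta$ bound $\beta(x^0)$, let $\kappa$ bound $\kappa(y)$ on $L(x^0)$, and put $h=q\beta$. In terms of these bounds, the rate in [8] certifies at best that order $h^2\kappa^2$ steps halve the residual. The arguments of Bank and Rose [1], Deuflhard [5] and Polyak and Tremba [10] improve this to $O(h\kappa^2)$ for $\eta_k=0$. That bound holds in particular for the damping factor of [5, Section 3.3],

$$t_k=\min\Big(1,\frac1{q\,\kappa(x^k)\,\|s^k\|}\Big), \tag{1.3}$$

which optimizes the standard estimate for a single step.

Lower bounds are known in other settings. Cartis, Gould and Toint [3] construct slow examples for Newton-type methods in nonconvex minimization. The closest result is that of Yudin and Gasnikov [12]. They show that Gauss–Newton-type methods, even with trial steps, need a number of linearizations proportional to a quantity analogous to $h$. Their example is a single equation in many unknowns, so it does not address square systems, the condition number or the forcing term.

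We consider deterministic methods that evaluate $F$ and $J$ only at their iterates. They may use the whole history, the exact values $\beta(x^k)$, and arbitrary positive $t_k$. Let $N^+(\eta)$ be the optimal worst-case number of steps for halving the residual when the linear solver may return any increment satisfying (1.2) with $\eta_k=\eta$. Let $N^-(\eta)$ be the same number when the method chooses the increment. For $n\ge3$, large $\kappa$ and $h\ge\kappa^{5/2}$ we prove

$$N^+(\eta)\asymp h\kappa^{3/2}(1+\eta\sqrt\kappa)\quad(\eta\le\tfrac12),\qquad N^-(\eta)\asymp\frac{h\kappa^{3/2}}{1+\eta\sqrt\kappa}\quad(\eta\le10^{-5}).$$

The sign $\asymp$ means equality up to absolute constant factors. Thus the critical size of the forcing term is $\kappa^{-1/2}$, not $\kappa^{-1}$. In the same range and for $\eta_k=0$, the parameter proposed in [8] has optimal order, whereas (1.3) loses a factor $\sqrt\kappa$.

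Section 2 contains the upper bounds, the example behind the lower bounds, and the main theorem. Section 3 treats the parameter of [8] and the case $n=2$.

## 2. Complexity of a class of inexact Newton methods

**Preliminaries.** Vectors carry the Euclidean norm and matrices the spectral norm. The letters $c,C$ denote positive absolute constants. The class $\mathcal F_n(q,\beta,\kappa)$ consists of the problems $(F,A,x^0)$ with $F(x^0)\ne0$ that satisfy the following conditions.

A1: $L=L(x^0)$ is compact.

A2: $J$ is nonsingular on $L$.

A3: $\|J(y)^{-1}J(z)-I\|\le q\|y-z\|$ for $y,z\in L$.

A4: $\beta(x^0)\le\beta$, and $\kappa(y)\le\kappa$ for $y\in L$.

Conditions A1–A3 are those of [8], and A4 only names two finite bounds. The Frobenius norm, used in [8], enlarges $q$ and $\kappa$ by factors of at most $\sqrt n$ and $n$. With that norm our upper bounds hold unchanged, and the lower bounds hold with constants depending on $n$.

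**Definition 1.** *A **method without trial steps** is a deterministic rule that selects $t_k>0$ from $n,q,\beta,\kappa,\eta,A$ and the data $x^j,F(x^j),J(x^j),\beta(x^j),s^j$ for $j\le k$. It **succeeds in $N$ steps** if, for some $k\le N$, the points $x^0,\dots,x^k$ lie in $L$ and $\|AF(x^k)\|\le\frac12\|AF(x^0)\|$.*

*$N^+(\eta)$ is the least $N$ such that some method succeeds in $N$ steps for every problem in $\mathcal F_n(q,\beta,\kappa)$ and all increments satisfying (1.2) with $\eta_k=\eta$. The number $N^-(\eta)$ is defined in the same way, except that the rule also selects $s^k$ from the available data, subject to (1.2).*

Requiring the iterates to lie in $L$ is no restriction. A point outside $L$ can be deleted from $D$ without affecting A1–A4, and an iteration reaching it is then undefined.

Replacing $F$ by a multiple of $AF$, we assume in the proofs that $A=I$ and $\|F(x^0)\|=1$. Put $m(y)=\|J(y)^{-1}\|$ and $M=\kappa\beta$. For $y\in L$ and $v\in R^n$,

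$$\|J(y)\|=\frac{\kappa(y)}{m(y)},\qquad m(y)\|v\|\le\kappa\|J(y)^{-1}v\|,\qquad m(y)\le M. \tag{2.1}$$

The last relation is the second one for $v=F(x^0)$. For $x\in L$ we introduce the norm

$$|v|_x=\sup_{y\in L(x)}\frac{\|J(y)^{-1}v\|}{\sqrt{m(y)}}.$$

The definitions give

$$|v|_x\le|v|_{x^0}\le\sqrt M\|v\|,\qquad |F(x)|_x^2\le\beta(x)\|F(x)\|,\qquad \beta(x)\le\sqrt M\,|F(x)|_x. \tag{2.2}$$

**Lemma 1.** *Let $x\in L$, $u=F(x)$, $J=J(x)$ and $\|Js+u\|<\|u\|$. If the segment $[x,x+\tau s]$ lies in $L$, then*

$$F(x+\tau s)=u+\tau Js+Jg,\qquad \|g\|\le\tfrac12q\tau^2\|s\|^2. \tag{2.3}$$

*Every $g$ with this bound satisfies*

$$\|Jg\|\le\tfrac12q\,\kappa(x)\,\tau^2|Js|_x^2. \tag{2.4}$$

*If, for each $\tau\in(0,t]$, all vectors of the form (2.3) have norm less than one, then $[x,x+ts]\subset L$.*

*Proof.* Take $g=\int_0^\tau(J^{-1}J(x+\sigma s)-I)s\,d\sigma$ and use A3. Relation (2.4) follows from (2.1).

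Let $\tau^*\le t$ be maximal with $[x,x+\tau^*s]\subset L$. Since $s$ is a descent direction for $\|F\|$, we have $\tau^*>0$. Then $\|F(x+\tau^*s)\|<1$, so this point is interior to $L$. Hence $\tau^*=t$. □

### 2.1 Upper bounds

The first bound is attained by parameters fixed before the iteration starts.

**Theorem 1.** *Assume A1–A4 and $\eta_k\le\eta\le1/2$. Put*

$$N_0=96h\kappa^{3/2}(1+4\eta\sqrt\kappa),\qquad t_k=\frac8{\max(8,N_0-k)}.$$

*Then the iterates stay in $L$, and $\|AF(x^{k+1})\|\le(1-t_k/4)\|AF(x^k)\|$. In particular, $N^+(\eta)\le\lceil N_0\rceil+3$.*

*Proof.* Put $H=q\kappa M=h\kappa^2$ and define the norm

$$V(v)=M^{-1/2}|v|_{x^0}+4\eta\|v\|\le3\|v\|.$$

We show by induction that $x^k\in L$ and

$$96H\,V(F(x^k))\le\max(8,N_0-k). \tag{2.5}$$

For $k=0$ this holds because (2.2) gives $V(F(x^0))\le\kappa^{-1/2}+4\eta$.

Let $u=F(x^k)$ and $r=Js^k+u$. Then

$$V(r)\le3\eta\|u\|\le\tfrac34V(u),\qquad M^{-1/2}|Js^k|_{x^0}\le\min\big(V(u),\tfrac32\|u\|\big).$$

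Relation (2.5) says that $Ht_kV(u)\le1/12$. For $0<\tau\le t_k$, (2.4) therefore gives

$$\|Jg\|\le\frac\tau{24}\min\big(V(u),\tfrac32\|u\|\big).$$

It follows that $u^+=(1-\tau)u+\tau r+Jg$ satisfies

$$\|u^+\|\le(1-\tau/4)\|u\|,\qquad V(u^+)\le(1-\tau/8)V(u).$$

By Lemma 1, the step stays in $L$. For $\tau=t_k$, the second inequality lowers the bound in (2.5) by one, which completes the induction. Finally, $t_k=1$ for $k\ge N_0$, and $(3/4)^3<1/2$. □

The next theorem covers the parameter of [8], as we verify in Section 3.

**Theorem 2.** *Assume A1–A4, $\eta_k\le1/(8\kappa)$ and*

$$\min\Big(1,\frac1{3q\kappa\beta(x^k)}\Big)\le t_k\le\min\Big(1,\frac1{q\kappa(x^k)\beta(x^k)}\Big). \tag{2.6}$$

*Then the iterates stay in $L$, and $\|AF(x^{k+1})\|\le(1-t_k/5)\|AF(x^k)\|$. At most $15h\kappa^{3/2}+60\kappa^{5/2}$ steps have $t_k<1$.*

*Proof.* Write $u=F(x^k)$, $r=Js^k+u$, $B=\beta(x^k)$ and $\nu=\nu_k=|u|_{x^k}$. By (2.1),

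$$\|J(y)^{-1}r\|\le\tfrac18\|J(y)^{-1}u\|\qquad(y\in L).$$

Hence $|Js^k|_{x^k}\le\frac98\nu$. For $0<\tau\le t_k$, relations (2.4), (2.6) and (2.2) give

$$\|Jg\|\le\tfrac23\tau\nu^2/B\le\tfrac23\tau\|u\|.$$

So the vectors (2.3) have norm at most $(1-\tau/5)\|u\|$. Lemma 1 proves the first assertion, and also that $L(x^{k+1})\subset L(x^k)$.

Suppose now that $t=t_k\le1/(4\sqrt\kappa)$. For $y\in L(x^k)$ put $\nu_y=\|J(y)^{-1}u\|/\sqrt{m(y)}$, and define $\nu_y^+$ in the same way from $F(x^{k+1})$. We have

$$B\ge\sqrt{m(y)}\,\nu_y,\qquad m(y)\nu^2\le m(y)B\|u\|\le\kappa B^2.$$

Consequently,

$$\nu_y^+\le\big(1-\tfrac78t\big)\nu_y+\sqrt{m(y)}\,\|Jg\|\le\big(1-\tfrac78t\big)\nu_y+\tfrac23t\nu\min\Big(\frac\nu{\nu_y},\sqrt\kappa\Big).$$

If $\nu_y\le\nu/2$, this is at most $\frac23\nu$. Otherwise we replace the minimum by $\nu/\nu_y$. The resulting bound is convex in $\nu_y\in[\nu/2,\nu]$, and its endpoint values are at most $\frac56\nu$ and $(1-\frac5{24}t)\nu$. Thus, using (2.6) and (2.2),

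$$\nu_{k+1}\le(1-t/5)\nu_k\le\nu_k-\frac1{15q\kappa\sqrt M}.$$

Since $\nu_0\le\sqrt\beta$, at most $15h\kappa^{3/2}$ steps precede the first index $j$ with $t_j>1/(4\sqrt\kappa)$.

At that index, $q\beta(x^j)\le4\sqrt\kappa$. For $k\ge j$ put $p_k=\|F(x^k)\|/\|F(x^j)\|$. Relation (2.1) with $v=F(x^j)$ gives $q\beta(x^k)\le4\kappa^{3/2}p_k$. Each step with $k\ge j$ and $t_k<1$ therefore lowers $p_k$ by at least $1/(60\kappa^{5/2})$. As $p_j=1$, the count follows. □

A method that chooses its increments can use the tolerance in (1.2) to correct earlier errors. The scheme below is the classical Newton homotopy [9, 13]. We only check when its steps are admissible in Algorithm 1.

**Theorem 3.** *If $0<\eta\le1/2$, then $N^-(\eta)\le\lceil4h\kappa/\eta\rceil$.*

*Proof.* Let $N=\lceil4h\kappa/\eta\rceil\ge8h$. Write $F_0=F(x^0)$, $J_k=J(x^k)$, $\lambda_k=1-k/N$ and

$$z_k=F(x^k)-\lambda_kF_0,\qquad v_k=\|J_k^{-1}F_0\|.$$

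For $k<N$ choose

$$t_k=\frac1{N-k},\qquad t_ks^k=-J_k^{-1}(F_0/N+z_k).$$

We prove by induction that $x^k\in L$, $\|z_k\|\le\eta/(2N)$ and $\|J_k^{-1}z_k\|\le v_k/N$. These hold for $k=0$, since $z_0=0$.

The linear residual equals $-(N-k-1)z_k$. Its norm is at most $\eta\lambda_k/2\le\eta\|F(x^k)\|$, so (1.2) holds.

Next, $\|t_ks^k\|\le2v_k/N$, $v_k\le\beta$ and $\|J_k\|v_k\le\kappa$. For $\tau=\sigma t_k$ with $0<\sigma\le1$, the vectors (2.3) are

$$(\lambda_k-\sigma/N)F_0+(1-\sigma)z_k+J_kg,\qquad \|g\|\le\frac{2\sigma^2hv_k}{N^2},\qquad \|J_kg\|\le\frac{\sigma\eta}{2N}.$$

Their norms are less than one, because $\lambda_k+\|z_k\|\le1$. Hence $x^{k+1}\in L$, and $z_{k+1}=J_kg$ has norm at most $\eta/(2N)$. Since $q\|t_ks^k\|\le1/4$, A3 gives $v_k\le\frac54v_{k+1}$ and

$$\|J_{k+1}^{-1}z_{k+1}\|\le\tfrac54\|g\|\le v_{k+1}/N.$$

This completes the induction, and $\|F(x^N)\|=\|z_N\|<1/2$. □

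### 2.2 A family of difficult systems

The construction uses two known devices. One is the logarithmic spiral map, familiar from John's work on rotation and strain [7]. The other is a perturbation whose derivative vanishes at the points visited by the method, as in lower bounds for quadrature [11] and in the spirit of [3].

The idea is as follows. In a first region, relaxation errors create a small component $b$ of the residual, transversal to $F(x^0)$. The spiral then carries the iterates into a second region, where the Newton correction has length of order $\kappa\beta b$. There the relaxation errors increase $b$ at a rate proportional to $b^2$, and only very short steps keep the iterates in $L$.

Let $n\ge3$, let $K$ exceed a sufficiently large absolute constant, and let

$$P\ge K^{5/2},\qquad K^{-1/2}\le\delta\le10^{-5}.$$

*The scale.* Let $R(\sigma)$ be the convolution of the kernel $(1-|\sigma|)_+$ with

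$$\min\Big(P,\ \frac PK+\frac{(|\sigma|-P\delta-1)_+}{100}\Big).$$

Then $R$ is even, and nondecreasing on $[-P\delta,\infty)$. It satisfies $1\le P/K\le R\le P$ and $|R'|,|R''|\le1/100$. Put

$$a=a(x_2)=\int_0^{x_2}\frac{d\sigma}{KR(\sigma)}.$$

The interval on which $R$ increases contributes at most $4/P+100(\ln K)/K\le\delta$ to this integral. Hence

$$R(x_2)=P/K\ \text{ if }|a|\le\delta,\qquad R(x_2)=P\ \text{ if }|a|\ge2\delta. \tag{2.7}$$

*The spiral.* Identify the plane with the complex numbers, and put

$$T(\zeta)=\zeta e^{-i\gamma(|\zeta|)},\qquad \gamma(r)=\tfrac12\ln(r^2+\delta^2),\qquad \omega=\frac{|\zeta|^2}{|\zeta|^2+\delta^2}.$$

The map $T$ is a smooth diffeomorphism that preserves $|\zeta|$. Its real derivative is

$$T'(\zeta)v=e^{-i\gamma(|\zeta|)}\Big(v-i\zeta\,\frac{\operatorname{Re}(\bar\zeta v)}{|\zeta|^2+\delta^2}\Big). \tag{2.8}$$

Therefore

$$\|T'\|,\ \|(T')^{-1}\|\le2,\qquad \|T''\|\le C/\delta,\qquad T'(\zeta)^{-1}T(\zeta)=(1+i\omega)\zeta. \tag{2.9}$$

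*The systems.* Call a $C^1$ function $w$ *admissible* if $w=0$ on $(-\infty,0]$, $|w'|\le1$, and $w'$ has Lipschitz constant at most one. Put

$$\lambda=1-\frac{x_1}P,\qquad b=\frac{x_3+w(x_1+x_2)}{R(x_2)},\qquad \zeta=a+ib,$$

$$G_w(x)=\big(\lambda,\ T(\zeta),\ x_4/P,\dots,x_n/P\big).$$

This is a $C^1$ diffeomorphism of the whole space, and $G_w(0)=e_1$.

A last modification prevents $\beta(x)$ from revealing anything about $w$. Let $r_1=1/4$, and define $r_2\in(1/20,1/4)$ by $\gamma(r_1)-\gamma(r_2)=\pi/2$. For $j=1,2$, let $y^j$ be the point with $x_1=P$, $a=-r_j$ and $x_3=\dots=x_n=0$. By (2.7), its second coordinate is at most $-KP/25$. The unit balls about $y^1$ and $y^2$ are disjoint, and on them $x_1+x_2<0$ and $\|G_w\|<1/2$.

Let $\Theta$ be a smooth diffeomorphism that is the identity outside these balls. Inside each ball, let it be radial with one fixed profile, and let $\Theta'(y^j)=I/10$. Define

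$$F_w=G_w\circ\Theta.$$

Its level set for $x^0=0$ is $L=\{\|F_w\|\le1\}=\{\|G_w\|\le1\}$.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that $(F_w,I,0)\in\mathcal F_n(C_0,C_0P,C_0K)$ for every admissible $w$. If $1/2\le\|F_w(x)\|\le1$, then $\beta(x)$ is a function of the vector $F_w(x)$, and this function does not depend on $w$.*

*Proof.* Conditions A1 and A2 are clear. Differentiation gives $G_w'=UW^{-1}Q$, where

$$U=\operatorname{diag}(1,T'(\zeta),1,\dots,1),\qquad W=\operatorname{diag}(-P,KR,R,P,\dots,P),$$

$$Q=I+e_3\,(w',\ w'-bR',\ 0,\dots,0).$$

On $L$ we have $|b|\le1$, so $\|Q\|,\|Q^{-1}\|\le3$. Also $\|W\|=KR$ and $\|W^{-1}\|=1/R$. Thus the condition number of $G_w'$ is at most $36K$, and

$$\|(G_w')^{-1}v\|\le6P\|v\|_K,\qquad \|v\|_K=\|(v_1,Kv_2,Kv_3,v_4,\dots,v_n)\|. \tag{2.10}$$

Let $y,z\in L$ and $d=\|y-z\|$. Subscripts indicate the point of evaluation. We have $|a_y-a_z|\le d/P$ and

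$$R_y|b_y-b_z|\le|R_yb_y-R_zb_z|+|R_y-R_z|\le2d.$$

Hence $|\zeta_y-\zeta_z|\le3d/R_y$. It follows that $\|Q_y-Q_z\|\le Cd$ and, by (2.9),

$$\|W_yU_y^{-1}U_zW_z^{-1}-I\|\le\frac{KR_y}{R_z}\cdot\frac{Cd}{\delta R_y}+\frac{|R_y-R_z|}{R_z}\le\Big(\frac{CK^2}{\delta P}+1\Big)d.$$

Since $K^2\le\delta P$, the map $G_w$ satisfies A3 with an absolute constant. The map $\Theta$ preserves $L$, and $\Theta'$, $(\Theta')^{-1}$, $\Theta''$ have absolute bounds. So composition with $\Theta$ changes only the constants, which proves the first assertion.

At $y^j$ the number $\zeta$ is real, $Q=I$ and $R=P$. By (2.8), the second component of $U^{-1}v$ is $\operatorname{Re}\big(e^{i\gamma(r_j)}(v_2+iv_3)\big)$. The squares of these numbers for $j=1,2$ add up to $v_2^2+v_3^2$. Therefore

$$\max_j\|F_w'(y^j)^{-1}v\|\ge\frac{10}{\sqrt2}P\|v\|_K\ge7P\|v\|_K.$$

If $1/2\le\|F_w(x)\|\le1$, both balls lie in $L(x)$. By (2.10), the supremum defining $\beta(x)$ may then be restricted to the balls. There $F_w$ does not depend on $w$. □

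We now choose $w$ while the method runs. Put $\xi_k=x_1^k+x_2^k$. If $0=\xi_0<\dots<\xi_k$, let $w_k$ be the admissible function with

$$w_k'(\xi)=\min\big(1,\operatorname{dist}(\xi,\{\xi_0,\dots,\xi_k\})\big)\ \text{ on }[0,\xi_k],\qquad w_k'=0\ \text{ elsewhere}.$$

At $x^k$ the method receives the data of $F_{w_k}$. We write $\lambda_k,a_k,b_k,R_k$ for the values at $x^k$, and put

$$\tau_k=\sum_{j<k}t_j,\qquad Y_k=\max(\delta,b_0,\dots,b_k),\qquad \ell_k=\xi_{k+1}-\xi_k,\qquad \phi(\ell)=\min(\ell,\ell^2).$$

Call the index $k$ *regular* if $\tau_k\le1/100$ and $x^0,\dots,x^k\in L$.

Fix $\mu\ge0$. At regular indices we assume that the transformed linear residual $\rho=U^{-1}(J(x^k)s^k+F(x^k))$ satisfies

$$|\rho_1|,|\rho_2|\le2\delta,\qquad \rho_3\ge\mu-2\delta. \tag{2.11}$$

**Lemma 3.** *Let $k$ be regular. Then*

$$\lambda_k\ge1-2\tau_k,\quad |a_k|\le4\tau_kY_k,\quad a_k\ge-100\delta\tau_k,\quad b_k\ge\max_{j\le k}b_j-4\tau_kY_k, \tag{2.12}$$

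$$\ell_k\ge\tfrac12t_k\max(P,KR_kY_k)>0. \tag{2.13}$$

*In particular, $w_{k+1}$ is defined. If also $x^{k+1}\in L$, then*

$$t_k\le\frac{50}{KY_k},\qquad b_{k+1}-b_k\ge\frac{\phi(\ell_k)}{7R_k}+\frac{\mu t_k}2-4t_kY_k, \tag{2.14}$$

$$a_{k+1}-a_k\ge\tfrac25t_kY_k\quad\text{provided that }Y_k\ge25\delta. \tag{2.15}$$

*Proof.* Relations (2.12) hold for $k=0$. We assume them for $k$, derive the other assertions, and then recover (2.12) for $k+1$. The index $k$ is omitted, and a superscript $+$ refers to $x^{k+1}$.

The point $x^k$ lies outside the two balls, and $w'(\xi_k)=0$. The factorization of $G_w'$ and (2.9) give

$$s_1=P(\lambda-\rho_1),\qquad s_2=KR\dot a,\qquad s_3=R\dot b+bR's_2,$$

where $\dot a=-a+\omega b+\rho_2$ and $\dot b=-b-\omega a+\rho_3$. By (2.12), we have $|a|\le Y/25$, $a\ge-\delta$ and $|b|\le Y\le1$. Hence

$$0.97P\le s_1\le2P,\qquad |\dot a|\le4Y,\qquad \dot b\ge\mu-4Y.$$

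*Case I: $Y<25\delta$.* Then $|a|<\delta$ and $R=P/K$. Moreover, $|\dot a|\le100\delta$ and $|s_2|\le100\delta P$.

*Case II: $Y\ge25\delta$.* Then $b\ge0.96Y\ge24\delta$ and $\omega>0.99$. Thus $\dot a\ge(0.95-0.04-0.08)Y\ge Y/2$.

In both cases we obtain (2.13) and $\ell\ge t|s_2|$. Also, the function $R$ does not fall below its initial value along the step. In Case I that value is its minimum. In Case II, $x_2$ increases from a value not less than $-P\delta$.

The increase $\Delta$ of $w_{k+1}$ over $[\xi_k,\xi_{k+1}]$ equals $\ell^2/4$ for $\ell\le2$, and $\ell-1$ otherwise. So $\Delta\ge\phi(\ell)/4$. The bounds on $R'$ and $R''$ give $|R^+-R-R'ts_2|\le\phi(\ell)/50$. By the definition of $b$,

$$R^+(b^+-b)=tR\dot b+\Delta-b(R^+-R-R'ts_2)\ge tR(\mu-4Y)+\frac{\phi(\ell)}5. \tag{2.16}$$

Let $x^{k+1}\in L$, so that $b^+-b\le2$. We claim that $\ell\le25R$. This is clear if $\ell<1$. If $\ell\ge1$, we use $4tRY\le8\ell/K\le\ell/10$ in (2.16). This gives $\ell/10\le2(R+\ell/100)$, which is the claim.

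The bound on $t$ now follows from (2.13). Along the step the function $R$ stays in $[R_k,\frac54R_k]$, so (2.16) implies the rest of (2.14). For the same reason, $a^+-a=\theta t\dot a$ with $\theta\in[\frac45,1]$, which gives (2.15). Finally,

$$\lambda^+\ge\lambda-2t,\qquad |a^+-a|\le4tY,\qquad a^+\ge a-100\delta t,\qquad b^+\ge b-4tY.$$

These inequalities give (2.12) for $k+1$. □

At a regular index, $\|F(x^k)\|\ge\lambda_k\ge0.98$. All later functions $w_l$ agree with $w_k$, together with their first derivatives, on $(-\infty,\xi_k]$. Together with Lemma 2, this shows that later choices change none of the data already given to the method. Thus $x^0,\dots,x^l$ is a true run of the method on the single problem $F_{w_l}$.

Suppose that the method succeeds on the whole class within some fixed number of steps. Then there is a first index $N$ that is not regular, and $N$ does not exceed that number. Moreover $x^N\in L$, and hence $\tau_N>1/100$.

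**Lemma 4.** *In this situation, let $k_0$ be the last index with $\tau_{k_0}\le10^{-5}$. Then $\sum_{k<k_0}\ell_k\ge10^{-6}P$. Moreover, with absolute constants $C_1\ge10^5$ and $c_1>0$, at least one of the following holds:*

*(a) $R_k=P/K$ for all $k\le k_0$, and $\ \mu+\dfrac KP\displaystyle\sum_{k<k_0}\phi(\ell_k)\le C_1\delta$;*

*(b) $N\ge c_1K^2P\delta$.*

*Proof.* By (2.14), $t_k\le50K^{-1/2}\le10^{-6}$ for $k<N$. Hence $\tau_{k_0}\ge\frac12\cdot10^{-5}$, and (2.13) gives the first assertion.

Suppose that $Y_{k_0}<10^4\delta$. Then $|a_k|<\delta$ for $k\le k_0$, so $R_k=P/K$. Summing the second inequality of (2.14) over $k<k_0$ gives (a).

Suppose now that $Y_{k_0}\ge10^4\delta$. We have $a_{k_0}\ge-\delta$, and (2.15) gives $a_{k+1}-a_k\ge4000\delta t_k$ for $k_0\le k<N$. So $a_k\ge2\delta$ and $R_k=P$ for all indices in

$$S=\{k<N:\tau_k\ge10^{-3}\}.$$

Also $\sum_{k\in S}t_k\ge1/200$.

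For any set of at most $N$ steps, put $\Phi=\sum\phi(\ell_k)$. Separating the terms with $\ell_k\ge1$ and applying the Cauchy–Schwarz inequality to the others, we get

$$\sum\ell_k\le\Phi+\sqrt{N\Phi}. \tag{2.17}$$

Split $S$ into blocks on which $Y\le Y_k<2Y$, where $Y=\delta,2\delta,4\delta,\dots$. There are at most $1+\log_2K$ nonempty blocks, and each consists of consecutive indices $j,\dots,l$. Since $b_j\ge0$ and $b_l<2Y$, summing (2.14) gives

$$\sum_{j\le k<l}\phi(\ell_k)\le21PY.$$

By (2.13), $\ell_k\ge t_kKPY/2$ on the block. We apply (2.17) to the indices $j\le k<l$, and the first inequality of (2.14) to $k=l$. This gives

$$\sum_{j\le k\le l}t_k\le\frac{42}K+\frac{10}K\sqrt{\frac N{PY}}+\frac{50}{KY}.$$

Adding over the blocks, we obtain

$$\frac1{200}\le\frac{42(1+\log_2K)}K+\frac{100}{\sqrt K}+\frac{35}K\sqrt{\frac N{P\delta}}.$$

For large $K$ the first two terms total at most $1/400$, and (b) follows. □

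### 2.3 Main theorem

**Theorem 4.** *There is an absolute constant $\kappa_0$ such that the following holds for $n\ge3$, $\kappa\ge\kappa_0$ and $h=q\beta\ge\kappa^{5/2}$.*

*(i) $N^+(\eta)\asymp h\kappa^{3/2}(1+\eta\sqrt\kappa)$ for $0\le\eta\le1/2$.*

*(ii) $N^-(\eta)\asymp h\kappa^{3/2}/(1+\eta\sqrt\kappa)$ for $0\le\eta\le10^{-5}$.*

*(iii) With $\eta_k=0$ and the damping factor (1.3), the worst-case number of steps needed to halve the residual on $\mathcal F_n(q,\beta,\kappa)$ is $\asymp h\kappa^2$.*

*Proof.* Theorem 1 gives the upper bound in (i). Theorem 1 with exact increments and Theorem 3 together give the upper bound in (ii).

For the lower bounds, put $K=\kappa/C_0$ and $P=h/C_0^2\ge K^{5/2}$. A dilation of the variable $x$ preserves $h$ and $\kappa$, so we may assume that $q=C_0$ and $\beta=C_0P$. By Lemma 2, all the systems $F_w$ belong to the class. It remains to estimate the index $N$ in Lemma 4.

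We begin with (ii). Take $\delta=\max(K^{-1/2},\eta)$ and $\mu=0$. Every increment allowed by (1.2) satisfies (2.11), because $\|U^{-1}\|\le2$. In case (a), relation (2.17) for the steps $k<k_0$ gives

$$10^{-6}P\le\frac{C_1P\delta}K+\sqrt{\frac{NC_1P\delta}K}.$$

For large $K$ this implies $N\ge cKP/\delta$. Case (b) implies the same bound, since $K\delta^2\ge1$. This proves (ii).

In (i), exact increments are allowed, so $N^+(\eta)\ge N^-(0)\ge ch\kappa^{3/2}$. Put $\mu=\eta/4$ and $\delta=\eta/(8C_1)\le10^{-5}$. If $\delta<K^{-1/2}$, then $\eta\sqrt\kappa\le C$ and nothing more is needed. Otherwise, let the linear solver return at each regular index the increment with linear residual $\mu Ue_3$. The norm of this residual is at most $\eta/2\le\eta\|F(x^k)\|$, so both (1.2) and (2.11) hold. Case (a) is impossible, because $\mu=2C_1\delta$. Hence $N\ge c\eta h\kappa^2$, which proves (i).

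For the factor (1.3) and $0<\tau\le t_k$, the remainder in (2.3) satisfies

$$\|Jg\|\le\tfrac12q\tau^2\kappa(x^k)\|s^k\|\,\|F(x^k)\|\le\tfrac12\tau\|F(x^k)\|.$$

So the iterates stay in $L$, and each step multiplies the residual norm by at most $1-t_k/2$. As $\|s^k\|\le M$, we have $t_k\ge1/(h\kappa^2)$. This gives the upper bound in (iii).

For the lower bound, take $\mu=0$ and suppose that (a) holds. For $k<k_0$ we then have $\|W\|=P$ and $\|s^k\|\le6P$. Hence $t_k\ge c/(KP)$, and (2.13) gives $\ell_k\ge c/(2K)$. By the first assertion of Lemma 4,

$$\frac KP\sum_{k<k_0}\phi(\ell_k)\ge c_2,$$

where $c_2>0$ is absolute and, in particular, independent of $\delta$. Fix $\delta=\min(10^{-5},c_2/(2C_1))$, which is permitted for large $K$. Then (a) is impossible, and (b) gives $N\ge ch\kappa^2$. □

## 3. Applications and summary

The parameter recommended in [8, (3.1)] can be written as

$$t^k_{opt}=\frac{\alpha_2}{q\beta(x^k)\big(\alpha_1+\sqrt{\alpha_1^2+3\alpha_2}\big)},\qquad \alpha_1=\frac1{1+z}+2\eta_k,\qquad \alpha_2=\frac{2(1-z)}{\kappa(x^k)(1+z)},$$

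where $z=\eta_k\kappa(x^k)$.

**Corollary 1.** *Let $n,\kappa,h$ be as in Theorem 4, and let $\eta_k\le1/(8\kappa)$. Then the choice $t_k=\min(1,t^k_{opt})$ halves the residual in $O(h\kappa^{3/2})$ steps. No method without trial steps, with forcing terms at most $1/(8\kappa)$, has a smaller worst-case order.*

*Proof.* We have $z\le1/8$, $1/(1+z)\le\alpha_1\le5/4$ and $14/(9\kappa(x^k))\le\alpha_2\le2$. The bracket in the denominator of $t^k_{opt}$ therefore lies between $2/(1+z)$ and $4$, which gives (2.6). Now apply Theorem 2 and Theorem 4 (ii). □

The supremum in $\beta(x^k)$ may look like a pessimistic substitute for $\|s^k\|$. The proof of Theorem 2 shows that it also controls the components of the residual that other Jacobians on the level set can amplify. In the range of Theorem 4, the factor (1.3), which ignores them, is slower by order $\sqrt\kappa$ in the worst case.

The assumption $n\ge3$ cannot be dropped.

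**Theorem 5.** *If $n=2$, then $N^+(0)\le\lceil8h\kappa^{4/3}\rceil+1$.*

*Proof.* After a rotation of the image space, we may assume $F(x^0)=e_1$. Put $V(v)=\max(\|v\|,\kappa^{1/3}|v_2|)$. Let $x\in L$, $u=F(x)$ and $s=-J^{-1}u$. By (2.2),

$$M^{-1/2}|u|_{x^0}\le\kappa^{-1/2}|u_1|+|u_2|\le2\kappa^{-1/3}V(u).$$

So (2.4) gives $\|Jg\|\le2h\kappa^{4/3}\tau^2V(u)^2$.

For a $2\times2$ matrix $J$, the second row has norm $|\det J|\,\|J^{-1}e_1\|$, which is at most $\kappa\beta/m(x)^2$. Since $\|g\|\le\frac12q\tau^2m(x)^2\|u\|^2$, we get $|(Jg)_2|\le\frac12h\kappa\tau^2\|u\|^2$. Altogether,

$$V(Jg)\le2h\kappa^{4/3}\tau^2V(u)^2.$$

Take the constant parameter $t=\min(1,1/(4h\kappa^{4/3}))$. If $V(u)\le1$ and $0<\tau\le t$, the vectors (2.3) have $V$-norm at most $(1-\tau/2)V(u)$. Lemma 1 and induction show that the iterates stay in $L$ and that $\|F(x^k)\|\le V(F(x^k))\le(1-t/2)^k$. The assertion follows. □

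In the range of Theorem 4, the condition $\eta_k\kappa(x^k)<1$ of [8] can thus be replaced by $\eta_k=O(\kappa^{-1/2})$ at the cost of a constant factor, using the parameters of Theorem 1. No larger order of the forcing term has this property. The same threshold limits the remark in [8] that the exact Newton method is the fastest of its class. The remark holds up to a constant factor while $\eta\sqrt\kappa$ is bounded. Beyond that, suitably chosen inexact increments are faster.

The lower bounds do not cover randomized rules or methods that evaluate and reject trial points. We have not determined the optimal order for $h<\kappa^{5/2}$, nor whether the exponent $4/3$ in Theorem 5 is sharp. The absolute constants have not been optimized.
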